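# A short proof of the convex reformulation of fractionation-corrected TCP and NTCP criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radiobiological criteria for intensity-modulated radiation therapy (IMRT) are nonconvex in the dose. For the linear-quadratic (LQ) model, Hoffmann, den Hertog, Siem, Kaanders & Huizenga (2008) showed that logarithmic transformations remove this obstacle. The tumour control probability (TCP) is strictly log-concave above an explicit dose threshold. So is the complement of the normal tissue complication probability (NTCP), at all doses, in the Relative Seriality model with $0<s<1$ and in the Lyman–Kutcher–Burman model with $a\ge1$. We give a shorter, self-contained proof under the same conditions. The hardest case, the Relative Seriality model, needs no differentiation: it follows from two applications of the Cauchy–Schwarz inequality to a power series. We also show that this case can fail for every $s>1$. A separate theorem of those authors, on population-averaged TCP, needs an amended statement, and we prove a version in which $\beta$ is fixed.

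**Keywords:** Radiotherapy, fluence map optimisation, convex optimisation, log-concavity, Relative Seriality model

## 1. Introduction

An IMRT plan has to balance the chance of controlling a tumour against the chance of injuring the organs around it. Both are sigmoidal functions of dose, so optimising them directly is a nonconvex problem. Romeijn, Dempsey & Li (2004) observed that strictly increasing transformations of the criteria preserve the Pareto optimal plans, and they found convexifying transformations for several models without fractionation. Related results were obtained by Choi & Deasy (2002).

Hoffmann et al. (2008) brought the dose-per-fraction effect into this framework. Their main result is the strict convexity of $-\ln\mathrm{TCP}$ and $-\ln(1-\mathrm{NTCP})$ for the LQ-based models of Section 2. It holds when target doses exceed the threshold (8) below and the organ parameters satisfy $0<s<1$ or $a\ge1$. The result is stated in their Theorems 8 and 9 and rests on their Theorems 1 and 4–7. Most of the work lies in Theorems 4 and 5, on the Relative Seriality model, each of which needs a second-derivative computation and an auxiliary inequality. We are not aware of a shorter proof in the later literature.

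The one-variable facts behind these two theorems also occur in reliability theory. The Gumbel distribution has a log-concave survival function because its density is log-concave (Bagnoli & Bergstrom 2005). An increasing failure rate is preserved when the distribution function is raised to a power greater than one (Gupta, Gupta & Gupta 1998; see also Di Crescenzo 2000). Quoting these facts would move the computations elsewhere, and we use neither.

Instead, we read the equations of the Relative Seriality model backwards. The inverses of its two nonlinear steps are
$$-\ln(1-y)\qquad\text{and}\qquad 1-(1-y)^s,$$
and for $0<s\le1$ both are power series with nonnegative coefficients. One short lemma then settles both steps. The inequality in that lemma is classical. It expresses the *multiplicative convexity* of such series, a notion studied by Montel (1928) and Niculescu (2000); see Anderson, Vamanamurthy & Vuorinen (2007, Theorem 3.1) and, for its use in optimisation, Agrawal, Diamond & Boyd (2019, Section 2.3). Our contribution is the reduction of the Relative Seriality model to this inequality. The other criteria take a few lines each, and we include them so that the main result is proved in full.

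## 2. Mathematical definitions

### 2.1. Dose distributions and cell survival

A structure consists of $N$ voxels with relative volumes $v_k>0$, where $\sum_k v_k=1$. It receives doses $\mathbf D=(D_1,\dots,D_N)$, with $D_k\ge0$, in $n$ fractions. In the LQ model the fraction of cells surviving a dose $D$ is
$$\mathrm{SF}(D)=\mathrm e^{-\alpha D-\beta D^2/n}. \tag{1}$$
All model parameters are positive unless stated otherwise, and they may differ between structures.

### 2.2. Radiobiological criteria

*2.2.1. Poisson-based models.* For a tumour with $N_0$ clonogenic cells,
$$\mathrm{TCP_{LQ}}(\mathbf D)=\exp\Big[-N_0\sum_k v_k\,\mathrm{SF}(D_k)\Big]. \tag{2}$$
The same expression with $\beta=0$ is denoted by $\mathrm{TCP_L}$. With $P(D)=\exp[-N_0\,\mathrm{SF}(D)]$, the Relative Seriality model (Källman, Ågren & Brahme 1992) is defined for $s>0$ by
$$\mathrm{NTCP_{RS}}(\mathbf D)=\Big[1-\prod_k\big(1-P(D_k)^s\big)^{v_k}\Big]^{1/s}. \tag{3}$$

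*2.2.2. Probit-based model.* The biologically effective dose is $\mathrm{BED}(D)=D+\beta D^2/(\alpha n)$. For $a\ge1$, put
$$\mathrm{gEUBED}_a(\mathbf D)=\Big[\sum_k v_k\,\mathrm{BED}(D_k)^a\Big]^{1/a}. \tag{4}$$
The fractionation-corrected Lyman–Kutcher–Burman (LKB) model is
$$\mathrm{NTCP_{LKB}}(\mathbf D)=\Phi\Big(\frac{\mathrm{gEUBED}_a(\mathbf D)-\mathrm{BED}_{50}}{m\,\mathrm{BED}_{50}}\Big), \tag{5}$$
where $\Phi$ is the standard normal distribution function and $m$ and $\mathrm{BED}_{50}$ are constants.

*2.2.3. Composite criteria.* Several targets or organs are combined, with positive weights $\eta_j$ and $\xi_j$, into
$$\mathrm{TCP}=\prod_j\mathrm{TCP}_j^{\,\eta_j},\qquad 1-\mathrm{NTCP}=\prod_j(1-\mathrm{NTCP}_j)^{\xi_j}. \tag{6}$$
Each criterion is regarded as a function of the doses to the voxels of the structures that occur in it. Strict convexity always refers to these variables.

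## 3. Methods

### 3.1. Transformation of criteria

A strictly increasing transformation does not change how a criterion ranks two plans. Minimising $-\ln\mathrm{TCP}$ and $-\ln(1-\mathrm{NTCP})$ therefore gives the same Pareto optimal plans as maximising TCP and minimising NTCP. Dose is linear in the beamlet weights, so convexity in dose implies convexity in the weights. Strictness carries over when the map from weights to the relevant doses is injective.

### 3.2. Log-concavity and power series

All our functions are continuous, so convexity and strict convexity can be tested at midpoints.

**Definition 1.** *A positive continuous function $f$ on a convex set is strictly log-concave if $-\ln f$ is strictly convex, that is, if*
$$f\Big(\frac{\mathbf x+\mathbf x'}2\Big)>\sqrt{f(\mathbf x)f(\mathbf x')}\qquad\text{whenever }\mathbf x\ne\mathbf x'.$$

We use freely that a positively weighted sum of functions, each strictly convex in its own variables, is strictly convex in all the variables together. Indeed, two distinct points differ in the variables of at least one term.

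**Lemma 1.** *Let $A(y)=\sum_{j\ge1}c_jy^j$ converge on $(0,1)$, with all $c_j\ge0$. Let $f$ be a continuous function from a convex set to $(0,1)$. If $A\circ f$ is strictly log-concave, then so is $f$.*

*Proof.* Let $p$ and $q$ be the values of $f$ at two distinct points, and let $r$ be its value at their midpoint. The hypothesis and the Cauchy–Schwarz inequality give
$$A(r)>\sqrt{A(p)A(q)}\ \ge\ \sum_j c_j(pq)^{j/2}=A(\sqrt{pq}). \tag{7}$$
Since $A$ is nondecreasing, $r>\sqrt{pq}$. □

## 4. Results

Sections 4.1–4.4 make up the main result. Section 4.5 concerns a separate statement, on which the main result does not depend.

### 4.1. TCP under the Poisson models

The survival curve (1) is a Gaussian bell, which is convex beyond its right inflection point. Hence $-\ln\mathrm{TCP_{LQ}}$ is strictly convex where
$$D_k>\sqrt{\frac n{2\beta}}-\frac{\alpha n}{2\beta}\qquad\text{for all }k. \tag{8}$$
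This is condition (13) of Hoffmann et al. (2008). Appendix A gives the proof and also recovers the convexity of $\ln(-\ln\mathrm{TCP_L})$.

### 4.2. NTCP under the Relative Seriality model

One application of Lemma 1 shows that $-\ln(1-\mathrm{NTCP}_{\mathrm{RS}}^{\,s})$ is strictly convex for every $s>0$. A second shows that $-\ln(1-\mathrm{NTCP_{RS}})$ is strictly convex for $0<s\le1$ (Appendix B). Hoffmann et al. (2008) left the second statement undecided for $s>1$. Appendix F gives a counterexample, with small $\beta$, for each such $s$.

### 4.3. NTCP under the LKB model

For $a\ge1$, both $\mathrm{gEUBED}_a$ and $-\ln(1-\mathrm{NTCP_{LKB}})$ are strictly convex (Appendix C). Theorems 6 and 7 of Hoffmann et al. (2008) state only convexity, but their Theorem 9 uses the strict form.

### 4.4. Composite criteria

Under the conditions above, $-\ln\mathrm{TCP}$ and $-\ln(1-\mathrm{NTCP})$ are strictly convex. So is $-\ln P_+^1$, where $P_+^1=\mathrm{TCP}\,(1-\mathrm{NTCP})$ is the probability of uncomplicated control (Appendix D).

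### 4.5. Population-averaged TCP

Theorem 3 of Hoffmann et al. (2008) concerns
$$\mathrm{TCP_{pop}}(\mathbf D)=\int_0^\infty\phi(\alpha)\,\mathrm{TCP_{LQ}}(\mathbf D,\alpha)\,\mathrm d\alpha, \tag{9}$$
with $\phi$ the standard normal density and the ratio $\alpha/\beta$ held constant. It asserts strict log-concavity under a dose bound equivalent to
$$\alpha D_k+\beta D_k^2/n>\tfrac12\qquad\text{for all }k. \tag{10}$$

We do not prove this statement as printed, because (10) contains the integration variable. If (10) is required for all $\alpha>0$, no dose satisfies it. If $\alpha$ in (10) is an arbitrary nominal value, the statement is false (Appendix E).

The Hessian in the published proof is computed with $\beta$, rather than $\alpha/\beta$, held fixed. What that computation supports is the statement with $\beta$ fixed and (10) valid throughout the range of integration. Appendix E proves this version without a Hessian. We make no claim about the constant-ratio average at clinical doses.

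## 5. Discussion and conclusions

The saving lies in the Relative Seriality model. The original proof differentiates $-\ln(1-P(D)^s)$ twice and determines the sign through $x\ge1-\mathrm e^{-x}$. It then introduces the transformation $-\ln(1-(1-\mathrm e^{-z})^{1/s})$ and differentiates it twice. The sign of that second derivative comes from differentiating a third function. In Appendix B, the single inequality (7) replaces all these steps, and the condition $s\le1$ is read off from the binomial coefficients.

The argument uses nothing about the survival curve except its strict log-concavity. It therefore applies to any positive, continuous, strictly log-concave survival curve, smooth or not.

For TCP, gEUBED and the composite criteria the original arguments were already brief, and ours follow them closely. For the LKB model, a classical formula for Mills' ratio replaces the appeal to the theory of log-concave densities. The only inequalities quoted in the proof of the main result are those of Cauchy–Schwarz and Minkowski.

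## References

Agrawal, A., Diamond, S. & Boyd, S. (2019). Disciplined geometric programming, *Optim Lett* **13**: 961–76. arXiv:1812.04074.

Anderson, G. D., Vamanamurthy, M. K. & Vuorinen, M. (2007). Generalized convexity and inequalities, *J Math Anal Appl* **335**: 1294–308. arXiv:math/0701262.

Bagnoli, M. & Bergstrom, T. (2005). Log-concave probability and its applications, *Econ Theor* **26**: 445–69.

Choi, B. & Deasy, J. O. (2002). The generalized equivalent uniform dose function as a basis for intensity-modulated treatment planning, *Phys Med Biol* **47**: 3579–89.

Di Crescenzo, A. (2000). Some results on the proportional reversed hazards model, *Stat Probab Lett* **50**: 313–21.

Gupta, R. C., Gupta, P. L. & Gupta, R. D. (1998). Modeling failure time data by Lehman alternatives, *Commun Stat Theory Methods* **27**: 887–904.

Hoffmann, A. L., den Hertog, D., Siem, A. Y. D., Kaanders, J. H. A. M. & Huizenga, H. (2008). Convex reformulation of biologically-based multi-criteria intensity-modulated radiation therapy optimization including fractionation effects, *Phys Med Biol* **53**: 6345–62.

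Källman, P., Ågren, A. & Brahme, A. (1992). Tumour and normal tissue responses to fractionated non-uniform dose delivery, *Int J Radiat Biol* **62**: 249–62.

Montel, P. (1928). Sur les fonctions convexes et les fonctions sousharmoniques, *J Math Pures Appl* **7**: 29–60.

Niculescu, C. P. (2000). Convexity according to the geometric mean, *Math Inequal Appl* **3**: 155–67.

Prékopa, A. (1971). Logarithmic concave measures with application to stochastic programming, *Acta Sci Math (Szeged)* **32**: 301–16.

Romeijn, H. E., Dempsey, J. F. & Li, J. G. (2004). A unifying framework for multi-criteria fluence map optimization models, *Phys Med Biol* **49**: 1991–2013.

## Appendix A.

We begin with the tumour criteria, treated in Theorems 1 and 2 of Hoffmann et al. (2008).

**Theorem 1.** *The function $-\ln\mathrm{TCP_{LQ}}$ is strictly convex on the set (8). The function $\ln(-\ln\mathrm{TCP_L})$ is convex on $\{\mathbf D\ge0\}$.*

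*Proof.* Completing the square shows that $\mathrm{SF}(D)$ is a positive multiple of $\mathrm e^{-x^2}$, where $x=\sqrt{\beta/n}\,\big(D+\alpha n/(2\beta)\big)$. Since $(\mathrm e^{-x^2})''=(4x^2-2)\mathrm e^{-x^2}$, this is strictly convex for $x>1/\sqrt2$, which is the bound in (8). Summing over voxels gives the first claim.

For the second, Cauchy–Schwarz gives the midpoint inequality
$$\sum_k v_k\mathrm e^{-\alpha(D_k+D_k')/2}\le\Big(\sum_k v_k\mathrm e^{-\alpha D_k}\Big)^{1/2}\Big(\sum_k v_k\mathrm e^{-\alpha D'_k}\Big)^{1/2}.\qquad\square$$

## Appendix B.

Next comes the central case, which contains Theorems 4 and 5 of Hoffmann et al. (2008).

**Theorem 2.** *On $\{\mathbf D\ge0\}$,*

*(i) $-\ln(1-\mathrm{NTCP_{RS}}(\mathbf D)^s)$ is strictly convex for every $s>0$;*

*(ii) $-\ln(1-\mathrm{NTCP_{RS}}(\mathbf D))$ is strictly convex for $0<s\le1$.*

*Proof.* Put $y(D)=1-P(D)^s$ and $Q(\mathbf D)=1-\mathrm{NTCP_{RS}}(\mathbf D)$. Both take values in $(0,1)$.

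(i) By the definition of $P$,
$$y+\frac{y^2}2+\frac{y^3}3+\cdots=-\ln(1-y)=sN_0\,\mathrm e^{-\alpha D-\beta D^2/n}.$$
The right-hand side is strictly log-concave, so by Lemma 1 the same is true of $y$. Hence $1-\mathrm{NTCP}_{\mathrm{RS}}^{\,s}=\prod_k y(D_k)^{v_k}$ is strictly log-concave.

(ii) By the binomial series,
$$sQ+\frac{s(1-s)}{2!}Q^2+\frac{s(1-s)(2-s)}{3!}Q^3+\cdots=1-(1-Q)^s=1-\mathrm{NTCP}_{\mathrm{RS}}^{\,s}.$$
The coefficients are nonnegative for $0<s\le1$, and the right-hand side is strictly log-concave by (i). By Lemma 1, so is $Q$. □

The theorem also holds in the limiting case $\beta=0$. In step (i) the first inequality of (7) then becomes an equality. The second becomes strict, because $y$ is injective and all the coefficients $1/j$ are positive.

## Appendix C.

For the Probit-based model we prove Theorems 6 and 7 of Hoffmann et al. (2008) in strict form.

**Theorem 3.** *For $a\ge1$, the functions $\mathrm{gEUBED}_a$ and $-\ln(1-\mathrm{NTCP_{LKB}})$ are strictly convex on $\{\mathbf D\ge0\}$.*

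*Proof.* The weighted norm $(\sum_k v_k|x_k|^a)^{1/a}$ is convex by Minkowski's inequality, and it is strictly increasing in each $x_k\ge0$. Substituting the nonnegative, strictly convex functions $x_k=\mathrm{BED}(D_k)$ therefore gives a strictly convex function, namely (4).

Let $\Psi(z)=-\ln(1-\Phi(z))$. Then
$$\frac1{\Psi'(z)}=\mathrm e^{z^2/2}\int_z^\infty\mathrm e^{-t^2/2}\,\mathrm dt=\int_0^\infty\mathrm e^{-zu-u^2/2}\,\mathrm du$$
is positive and decreasing in $z$. Thus $\Psi$ is strictly increasing and convex. Its composition with the strictly convex argument of $\Phi$ in (5) is strictly convex. □

## Appendix D.

The main result, Theorems 8 and 9 of Hoffmann et al. (2008), now follows by addition.

**Theorem 4.** *In (6), let each $\mathrm{TCP}_j$ be of the form (2). Let each $\mathrm{NTCP}_j$ be of the form (3) with $0<s\le1$, or of the form (5) with $a\ge1$. Then $-\ln(1-\mathrm{NTCP})$ is strictly convex on $\{\mathbf D\ge0\}$. The functions $-\ln\mathrm{TCP}$ and $-\ln P_+^1$ are strictly convex on the set where every target satisfies (8).*

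*Proof.* We have
$$-\ln\mathrm{TCP}=-\sum_j\eta_j\ln\mathrm{TCP}_j,\qquad-\ln(1-\mathrm{NTCP})=-\sum_j\xi_j\ln(1-\mathrm{NTCP}_j),$$
and $-\ln P_+^1$ is the sum of the two. By Theorems 1–3, each term is strictly convex in the doses to its own structure. □

## Appendix E.

This appendix supports Section 4.5. As in the original argument, integration over $\alpha$ is handled by a result of Prékopa. We use the one-dimensional form (Prékopa 1971): if $p,q,r\ge0$ are integrable on $\mathbb R$ and $r\big(\frac{x+y}2\big)\ge\sqrt{p(x)q(y)}$ for all $x,y$, then $\int r\ge\big(\int p\int q\big)^{1/2}$.

**Theorem 5.** *Fix $\beta>0$ and $\alpha_0\ge0$, and let $\phi$ be any normal density. Then*
$$\int_{\alpha_0}^\infty\phi(\alpha)\,\mathrm{TCP_{LQ}}(\mathbf D,\alpha)\,\mathrm d\alpha$$
*is strictly log-concave on $\mathcal S=\{\mathbf D\ge0\mid\alpha_0D_k+\beta D_k^2/n>\frac12\text{ for all }k\}$.*

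*Proof.* The set $\mathcal S\times[\alpha_0,\infty)$ is a product of half-lines. On it,
$$g_k=\sqrt{D_k\,(\alpha+\beta D_k/n)}$$
exceeds $1/\sqrt2$. It is also concave, being the geometric mean of two positive affine functions. Since $\mathrm e^{-x^2}$ is convex and decreasing for $x>1/\sqrt2$, the surviving fraction $\mathrm e^{-g_k^2}$ is jointly convex in $(D_k,\alpha)$. The integrand $f(\mathbf D,\alpha)$ is therefore log-concave.

It is strictly so. Along a segment on which $\alpha$ varies, $\ln\phi$ is strictly concave. Along a segment on which $\alpha$ is constant, the proof of Theorem 1 applies, because its variable $x$ is at least $g_k$.

For $\mathbf D\ne\mathbf D'$ in $\mathcal S$ and $\alpha\ge\alpha_0$, define the continuous function
$$r(\alpha)=\max\Big\{\sqrt{f(\mathbf D,x)f(\mathbf D',y)}\ \Big|\ x,y\ge\alpha_0,\ x+y=2\alpha\Big\}.$$
The maximum is attained, so $r(\alpha)<f\big(\frac{\mathbf D+\mathbf D'}2,\alpha\big)$. Integrate this inequality and apply Prékopa's inequality to $f(\mathbf D,\cdot)$, $f(\mathbf D',\cdot)$ and $r$, each extended by zero. The result is the strict midpoint inequality. □

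We now show that (9), with $\rho=\alpha/\beta$ constant, need not be log-concave on (10) when $\alpha$ in (10) is a nominal value. Let $L(d)$ be the logarithm of (9) at a uniform dose $d\ge0$, and let $\mathrm E$ and $\mathrm{Var}$ refer to the standard half-normal distribution. By dominated convergence $L$ is twice continuously differentiable, and
$$L''(0)=N_0^2\,\mathrm{Var}(\alpha)+N_0\Big(\frac{2\,\mathrm E\alpha}{\rho n}-\mathrm E\alpha^2\Big)>N_0^2\Big(1-\frac2\pi\Big)-N_0 .$$
For $N_0\ge3$ this is positive, so $L$ is strictly convex on some interval $(0,\varepsilon)$. Condition (10) reads $d+d^2/(\rho n)>1/(2\alpha)$, and it admits part of that interval once the nominal $\alpha$ is large enough.

## Appendix F.

Finally, the range of $s$ in Theorem 2(ii) cannot be enlarged without restricting the other parameters.

**Theorem 6.** *Let $s>1$, fix $\alpha$, $N_0$ and $n$, and take two voxels of equal volume. For all sufficiently small $\beta>0$, the function $-\ln(1-\mathrm{NTCP_{RS}})$ is not convex on $\{\mathbf D\ge0\}$.*

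*Proof.* A violation of the midpoint inequality persists under small changes of $\beta$, so it suffices to treat $\beta=0$. Use $y$ and $Q$ as in Appendix B. Fix $D_2$ and let $D_1\to\infty$, so that $x=\mathrm e^{-\alpha D_1/2}\to0$. Then $Y=\sqrt{y(D_1)y(D_2)}=cx\,(1+O(x^2))$ for a constant $c>0$, and
$$Q=1-(1-Y)^{1/s}=\frac Ys\Big(1+\frac{s-1}{2s}\,Y+O(Y^2)\Big).$$
Consequently
$$\ln Q+\frac{\alpha D_1}2-\ln\frac cs=\frac{c\,(s-1)}{2s}\,x+O(x^2).$$
This function of $D_1$ is eventually positive and tends to zero. A concave function on a half-line that tends to zero at $+\infty$ is nondecreasing, and hence nowhere positive. Therefore $\ln Q$ is not concave. □
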